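# When Search Can Be Unlocked Efficiently: A Sharp Threshold for One-Sided Search with Restricted Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

A target can mask a pooled query, and removing the target can unmask it. We ask when a polynomial-time policy can exploit whatever structure a pool family offers. The family is any explicit list of subsets of $n$ items that includes the singletons, and responses are noiseless. Suppose some policy with unlimited computation localizes any $K$ targets in $T$ queries. For large $T$, the number $k$ of targets that can be handled efficiently has a sharp threshold at $K/\ln T$. If $k\le(1-\varepsilon)K/\ln T$, a deterministic multiplicative-weights policy finishes in $O_\varepsilon(kT\log n)$ queries without knowing $k$, $K$ or $T$. If $k$ may reach $(1+\varepsilon)K/\ln T$, then unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time policy can guarantee finding a single target in $n^{1-\delta}$ queries, even when $T\le n^\delta$. Both statements hold with and without removal of localized targets. The factor $k$ distinguishes the two settings. Without removal, if $k$ is given and $K\ge4k\ln m+2$ for a family of $m$ pools, $O(T\log n)$ queries in $O(\log n)$ rounds suffice. With removal, any policy that accesses the family only by maximizing polynomially many acquisition functions needs $\Omega(kT/\log n)$ queries on some families, however large $K/k$ is.

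## 1 Introduction

A pool that contains one target cannot reveal whether it contains another. When the available pools are fixed by wiring, routing or access rules, a few targets can therefore silence most queries. A search policy must work out which pools are still useful, and which targets to remove so that others become useful.

Anonymous (2027) formalized this problem as structured one-sided search. That paper shows that localizing an already known target can reduce the remaining cost from linear to logarithmic. It then gives two split–localize controllers. Exact-SL needs an exact posterior and a chain of pools that grows one item at a time. Fractional-SL avoids the posterior, but its guarantee is for nested prefixes of one order. Geometries with incomparable positive pools are left open.

We study the general question behind these controllers. *If a pool family permits fast search at all, can a scalable policy search it quickly?* No chain, order or graph structure is assumed. The only promise is that some policy, possibly very expensive to compute, finds any $K$ targets in $T$ queries.

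The answer depends on the number of targets actually present. Below $K/\ln T$, one local rule works on every family. It keeps a weight for each item and queries the heaviest singleton or the heaviest pool below a weight cap. When this rule stalls, its weights describe a distribution of independent targets on which every policy stalls. Above $K/\ln T$, the promise can be computationally useless: finding one target can be almost as slow as testing all items individually.

**Contributions.** First, we locate this threshold, including its leading constant, for every explicit family containing the singletons (Theorem 1). The algorithm is unconditional, and the matching hardness assumes $\mathrm{NP}\ne\mathrm{RP}$. Second, when targets stay in place and $K\ge4k\ln m+2$, we reduce the overhead from $O(k\log n)$ to $O(\log n)$ and use only logarithmically many rounds (Theorem 6). Third, when targets are removed, we show that an overhead of $\Omega(k/\log n)$ is unavoidable for policies limited to polynomially many acquisition-function calls (Theorem 7).

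**Relation to prior work.** Graph-constrained group testing studies particular families, such as paths and connected subgraphs (Cheraghchi et al., 2012; Karbasi & Zadimoghaddam, 2012; Sihag et al., 2022). Nikpey et al. (2024) allow general priors with unrestricted pools. For arbitrary tests, halving and greedy policies identify a hypothesis within a factor logarithmic in the number of hypotheses (Hegedűs, 1995; Dasgupta, 2004; Golovin & Krause, 2011). Here that factor is $O(k\log n)$, but the policies work with about $n^k$ hypotheses. Precedence-constrained decision trees also assume an explicit hypothesis list (Szyfelbein & Dereniowski, 2026). The competitive learners of Gonen et al. (2013) for halfspaces and Bshouty et al. (2017) for disjunctions have ratios at least linear in the dimension, which here is $n$.

Our weight update is Winnow (Littlestone, 1988), with a cap relative to the total weight as in Brönnimann & Goodrich (1995). The parallel policy uses the reweighting idea of Chazelle & Welzl (1989). The hardness proof adapts the set-cover gadgets of Lund & Yannakakis (1994), Feige (1998) and Moshkovitz (2015), together with self-reduction pruning in the style of Selman (1979). The new steps are to convert stalled weights into a lower bound on adaptive search with removal, and to compose gadgets so that any successful policy reveals a satisfiable formula. These two arguments meet at the same constant.

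## 2 Problem Formulation and Searchability

Let $V$ contain $n\ge2$ items. A *pool family* $\mathcal Q$ is a list of $m$ subsets of $V$ that includes every singleton. The target set $A\subseteq V$ is unknown. A positive singleton query *localizes* its item, and $L$ denotes the set localized so far. A query $Q\in\mathcal Q$ returns

$$
\mathbf 1\{Q\cap(A\setminus L)\ne\varnothing\}\ \ \text{(removal model)},\qquad
\mathbf 1\{Q\cap A\ne\varnothing\}\ \ \text{(persistent model)}. \tag{1}
$$

The *active set* $C$ consists of the items that are neither localized nor contained in an earlier negative pool. Search is *complete* when $C=\varnothing$.

In the removal model, querying $Q$ amounts to querying $Q\cap C$. Taking all prefixes and singletons gives the fixed-order model of Anonymous (2027), up to one extra singleton query per target. The persistent model is ordinary group testing with restricted pools and individual confirmation.

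Call every pool *usable* in the removal model. In the persistent model, a pool is usable if it avoids $L$. In both cases, a positive usable pool contains an active target.

For integers $1\le K\le n$ and $T$, the family is **$(K,T)$-searchable** if some randomized policy makes at most $T$ queries and, for every $A$ with $|A|\le K$, localizes all targets with probability at least $2/3$. This benchmark may use unlimited computation and need not certify completion. Necessarily $T\ge K$. Polynomial time means polynomial in $n$ and $m$.

## 3 Efficient Search Has a Sharp Threshold

**Theorem 1 (The threshold is $K/\ln T$).** *Fix $\varepsilon\in(0,1)$, $\delta\in(0,1/2)$, and either model in Eq. 1.*

*(a) There are a constant $T_0(\varepsilon)$ and a deterministic polynomial-time policy, given only $\mathcal Q$ and $\varepsilon$, with the following guarantee. If $\mathcal Q$ is $(K,T)$-searchable, $T\ge T_0(\varepsilon)$, and*

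$$1\le k\le(1-\varepsilon)\frac K{\ln T},$$

*then the policy completes the search for every $|A|\le k$ in $O(\varepsilon^{-3}kT\log n)$ queries.*

*(b) Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time policy, even given $\mathcal Q,k,K,T$, has the following guarantee for all sufficiently large $T$. If $\mathcal Q$ is $(K,T)$-searchable, $T\le n^\delta$, and*

$$k\le(1+\varepsilon)\frac K{\ln T},$$

*then for every nonempty $A$ with $|A|\le k$, the policy localizes at least one target within $n^{1-\delta}$ queries with probability at least $2/3$.*

Since $k\le T$, the cost in (a) is $O_\varepsilon(T^2\log n)$. On families with $T\le n^\delta$, crossing the threshold therefore raises the cost of polynomial-time search from $O(n^{2\delta}\log n)$ to more than $n^{1-\delta}$. With unlimited computation, $T$ queries suffice on both sides.

The constant has a simple interpretation. A pool holding a fraction $1/k$ of the weight is missed by $K$ weighted random targets with probability about $e^{-K/k}$. Such pools stay masked for $T$ queries once $K/k$ exceeds $\ln T$. Section 4 shows that lighter pools can be exploited efficiently. Section 5 shows that, when $K/k$ is smaller, recognizing useful pools can encode satisfiability.

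## 4 Multiplicative Split–Localize Control

The policy keeps weights on active items, with $w(Q)=\sum_{v\in Q}w(v)$. The *share* of a query is $w(Q)/w(V)$ just before it is made. A positive non-singleton query is a *promotion*. Fix a rational $\eta\in(0,1/4]$ and put $\ell=\lceil\log_2n\rceil$.

**Algorithm 1** Multiplicative-SL.

For phases $\kappa=1,\ 1+\eta,\ (1+\eta)^2,\dots$:

1. Set $\theta=(1-\eta)/\kappa$. Set $w=1$ on $C$ and $w=0$ elsewhere.
2. While this phase has made at most $2\kappa\ell/\eta^2$ promotions:
   - If $C=\varnothing$, stop.
   - Among all singletons and all usable pools of share at most $\theta$, query a pool $Q$ of largest weight.
   - If $Q$ is negative or is a singleton, update $L$ and $C$ and set $w=0$ on $Q$.
   - Otherwise multiply the weights in $Q$ by $1+\eta$.

Each decision takes one scan of the pool list. No posterior or system of positive-pool constraints is stored.

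**Lemma 2 (Promotions and eliminations are both bounded).** *If $|A|\le k$ and $k\ge1$, only phases with $\kappa\le(1+\eta)k$ begin. A phase in which every query has share at least $\gamma$ makes at most*

$$\frac{2\kappa\ell}{\eta^2}+1+\frac{4\ell}{\eta\gamma} \tag{2}$$

*queries.*

*Proof sketch.* A promotion increases the weight of a true target by a factor $1+\eta$, while the cap limits growth of the total weight. Every other query deletes its share. Appendix A gives the accounting.

**What a stalled policy has found.** Let $S\subseteq V$, with $S=\varnothing$ in the removal model, and let $0<\gamma<\theta\le1$. A probability vector $w$ on $V\setminus S$ is a *$(\theta,\gamma)$-deadlock relative to $S$* if

- every item has weight at most $\gamma$, and
- every pool disjoint from $S$ has weight at most $\gamma$ or greater than $\theta$.

For example, take two equal blocks and let each non-singleton pool be one whole block together with a prefix of the other. A single target is easy to find. Uniform weights nevertheless form a deadlock, because each block masks the tests that could split the other.

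**Lemma 3 (A deadlock obstructs every policy).** *Let $w$ be such a deadlock and let $r>0$. Form $Z$ by including each item $v$ independently with probability $1-e^{-rw(v)}$. Any policy making at most $T$ queries localizes all of $S\cup Z$ with probability at most*

$$(T+1)\,e^{-r(\theta-T\gamma)}. \tag{3}$$

*Proof sketch.* Small pools touch total weight at most $T\gamma$, and targets of $Z$ can be localized only in that region. Every large pool retains enough untouched weight to stay positive.

If Algorithm 1 ever selects a share below $\eta\theta/T$, its normalized weights form a deadlock. Below the threshold, Lemma 3 then contradicts searchability. Substituting this lower bound on shares into Eq. 2 gives Theorem 1(a). Appendix A contains the full proofs.

**Corollary 4 (Chains give logarithmic cost per actual target).** *In the removal model, suppose $\mathcal Q$ contains all prefixes of some order. Start each phase from arbitrary score weights in $[1,R]$, and use $\eta=1/4$ and $\ell=\lceil\log_2(Rn)\rceil$. Then Algorithm 1 makes $O((1+|A|)\log(Rn))$ queries.*

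For comparison, the Fractional-SL bound is $O_\lambda(RK\log(en))$, where $K$ is a supplied upper bound on the target count. Corollary 4 depends on the actual count, and its scores need not follow the prefix order.

## 5 Hardness Above the Threshold

The reduction uses random sets that we call *gates*. A satisfiable formula allows $k$ targets to block all of its gates. For an unsatisfiable formula, arbitrary targets block gates at almost the rate of independent random targets, or less.

**Lemma 5 (Gates with an exponential avoidance bound).** *Fix $\eta\in(0,1/4]$. For all large $z$ there is an integer $k$ with $z\le k\le\mathrm{poly}(z)$ such that the following holds with $t=\lceil(2/\eta)\ln k\rceil$. For every 3-CNF formula $\varphi$ of size at most $z$, one can sample in polynomial time a subset $G$ of a $k^2$-element set $U$ satisfying:*

1. *If $\varphi$ is satisfiable, some $k$-element set $H\subseteq U$ meets every possible $G$.*
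2. *If $\varphi$ is unsatisfiable, every $S\subseteq U$ with $|S|\le tk$ satisfies*

$$\Pr(G\cap S=\varnothing)\ge e^{-(1+4\eta)|S|/k}. \tag{4}$$

*Proof sketch of Theorem 1(b).* Take many formulas, exactly one of which is satisfiable, and give each its own block of items. Form gates by taking unions across blocks. Allow a pool to omit any one block from a gate and to append any interval of items.

A policy that knows the satisfiable block omits it. Eq. 4 multiplies across the other blocks, so about $e^{K/k}$ gates suffice to find a negative one, regardless of the number of blocks. That gate unlocks interval bisection.

Now place the targets at $H$. Every pool omitting a wrong block is positive, and every singleton in a wrong block is negative. These answers can be simulated without knowing $H$. A fast policy thus produces a short list containing the satisfiable formula, and repeated pruning solves Unique-SAT. Appendix B gives the full argument.

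## 6 The Price of Unlocking

The threshold is the same in both models. The overhead below it behaves differently.

**Theorem 6 (Without removal, logarithmic overhead suffices).** *In the persistent model, let $\mathcal Q$ be $(K,T)$-searchable, and let $k\ge1$ satisfy $K\ge4k\ln m+2$. A deterministic polynomial-time policy, given $\mathcal Q$ and $k$, completes the search for every $|A|\le k$ in $O(\log n)$ rounds of at most $6T$ simultaneous queries.*

*Proof sketch.* Searchability provides pools of large coverage that avoid any prescribed small set. Reweighting turns these into a batch in which no item appears too often. Any $k$ targets leave a quarter of the batch negative, which clears a constant fraction of the active set.

To compare the models, define an *acquisition policy* as follows. It knows $V$ but cannot read the pool list. In one *call*, it submits any function $f:2^V\to\mathbb R$ and receives a maximizing pool, with ties broken by a fixed order on subsets. It may query singletons, previously returned pools, and $V$ when $V\in\mathcal Q$. Its computation is unlimited.

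This class includes greedy information gain, greedy discovery gain and their combinations with localization value, for any prior chosen independently of the list. It also includes Algorithm 1 and the policy of Theorem 6, each with polynomially many calls.

**Theorem 7 (With removal, acquisition policies pay nearly a factor $k$).** *Fix $c\ge1$ and integers $M\ge k\ge10$, and put $n=kM$. In the removal model, for every randomized acquisition policy making at most $n^c$ calls, there are*

- *a family of $n^{O(c)}$ pools that is $(M,T)$-searchable with $T=O(cM\log n)$, and*
- *a set of $k$ targets,*

*such that the policy localizes all targets within $n/200$ queries with probability less than $1/3$.*

Thus $\Omega(kT/(c\log n))$ queries are needed, and $M/k$ may be arbitrarily large. In particular, the bound applies when $M\ge4k\ln m+2$, the regime of Theorem 6.

*Proof sketch.* Each of $k$ blocks has many keys, and clearing the few blocks named in a key unlocks it. This resembles target set selection (Chen, 2009). One hidden key unlocks every block, but no score assigned to a single pool distinguishes it from random keys. Without it, a constant fraction of the blocks must be searched item by item. Appendix C proves both theorems.

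**Conclusion.** Scalable split–localize control does not require nested pools. On any explicit family containing the singletons, a strategy for $K$ targets with $T$ queries implies an efficient strategy for nearly $K/\ln T$ targets when $T$ is large. Unless $\mathrm{NP}=\mathrm{RP}$, this is the limit of such a guarantee. Below that limit, choosing which targets to remove first is a separate difficulty, and it costs acquisition policies nearly a factor $k$.

## References

Anonymous. When a known answer unlocks search: Split–localize control for structured one-sided search. Under review at ICLR, 2027.

H. Brönnimann and M. T. Goodrich. Almost optimal set covers in finite VC-dimension. *Discrete & Computational Geometry*, 14, 1995.

N. H. Bshouty, D. Drachsler-Cohen, M. Vechev, and E. Yahav. Learning disjunctions of predicates. In *COLT*, 2017.

B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 4, 1989.

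N. Chen. On the approximability of influence in social networks. *SIAM Journal on Discrete Mathematics*, 23(3), 2009.

M. Cheraghchi, A. Karbasi, S. Mohajer, and V. Saligrama. Graph-constrained group testing. *IEEE Transactions on Information Theory*, 58(1), 2012.

S. Dasgupta. Analysis of a greedy active learning strategy. In *NIPS*, 2004.

I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, 2014. arXiv:1305.1979.

U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4), 1998.

D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research*, 42, 2011.

A. Gonen, S. Sabato, and S. Shalev-Shwartz. Efficient active learning of halfspaces: An aggressive approach. *Journal of Machine Learning Research*, 14, 2013.

T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. In *COLT*, 1995.

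A. Karbasi and M. Zadimoghaddam. Sequential group testing with graph constraints. In *IEEE Information Theory Workshop*, 2012.

N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2, 1988.

C. Lund and M. Yannakakis. On the hardness of approximating minimization problems. *Journal of the ACM*, 41(5), 1994.

D. Moshkovitz. The projection games conjecture and the NP-hardness of ln n-approximating set-cover. *Theory of Computing*, 11, 2015.

D. Moshkovitz and R. Raz. Two-query PCP with subconstant error. *Journal of the ACM*, 57(5), 2010.

H. Nikpey, S. Sarkar, and S. Saeedi Bidokhti. Group testing with general correlation using hypergraphs. In *ISIT*, 2024.

A. L. Selman. P-selective sets, tally languages, and the behavior of polynomial time reducibilities on NP. *Mathematical Systems Theory*, 13, 1979.

S. Sihag, A. Tajer, and U. Mitra. Adaptive graph-constrained group testing. *IEEE Transactions on Signal Processing*, 70, 2022.

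M. Szyfelbein and D. Dereniowski. Precedence-constrained decision trees and coverings. arXiv:2602.21312, 2026.

L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.

## A Multiplicative Split–Localize Proofs

**Full proof of Lemma 2.** Fix a phase and a time by which it has made $P$ promotions. Each promotion multiplies the total weight by at most $1+\eta\theta$, and other queries decrease it. The total has therefore never exceeded $e^{\ell+\eta\theta P}$.

Let $p_v$ count promotions that contained the target $v$ while it was active. Its weight reached $(1+\eta)^{p_v}$, so

$$p_v\ln(1+\eta)\le\ell+\eta\theta P.$$

Every promotion contains an active target, so $P\le\sum_{v\in A}p_v$. If $\kappa\ge k$, it follows that

$$P(\eta-\eta^2/2)\le\kappa\ell+\eta(1-\eta)P,$$

and hence $P\le2\kappa\ell/\eta^2$. Such a phase never exceeds its promotion limit. The first phase with $\kappa\ge k$ has $\kappa\le(1+\eta)k$, which proves the first claim.

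Any phase makes at most $2\kappa\ell/\eta^2+1$ promotions. Every other query, of share $s$, multiplies the total weight by $1-s\le e^{-s}$. The total is at least one while $C\ne\varnothing$. Counting a possible final query separately, these shares sum to at most

$$1+\ell+\eta\theta\left(\frac{2\kappa\ell}{\eta^2}+1\right)
\le1+\ell+\frac{2\ell}\eta+\eta\le\frac{4\ell}\eta.$$

This gives Eq. 2. □

Every query other than a promotion deletes an active item. The run thus has polynomial length on every input. Its weights have polynomial bit length, so the algorithm runs in polynomial time.

**Full proof of Lemma 3.** Fix the policy's random choices. Call a pool *small* if it avoids $S$ and has weight at most $\gamma$. Consider an auxiliary run, truncated at $T$ queries, in which small pools are answered truthfully and all other pools are answered positively.

Let $U$ be the union of the small pools queried so far. Then $w(U)\le T\gamma$. Expose the status of each item when it first enters $U$. The auxiliary transcript depends only on exposed statuses, so the items outside $U$ retain their original independent distribution.

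Suppose the next pool $Q$ avoids $S$ and is not small. Then $w(Q)>\theta$, and conditionally on the history,

$$\Pr\big(Z\cap(Q\setminus U)=\varnothing\big)=e^{-rw(Q\setminus U)}\le e^{-r(\theta-T\gamma)}.$$

At the end of the run, the same bound holds for the event $Z\setminus U=\varnothing$, because $w(V)=1\ge\theta$. Eq. 3 bounds the probability that any of these events occurs.

Suppose none occurs. An item of $Z\setminus U$ has not been localized, since its singleton is small. Thus every non-small pool avoiding $S$ was truly positive. Pools meeting $S$ occur only in the persistent model, where they are also positive. The real and auxiliary runs therefore coincide, and they end with an unlocalized target in $Z\setminus U$. □

**Full proof of Theorem 1(a).** Decreasing $\varepsilon$ slightly, assume it is rational, and set $\eta=\varepsilon/10$. We claim that every query has share at least $\gamma=\eta\theta/T$, where $\theta$ is the cap of its phase.

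Suppose a selected share is smaller. By the selection rule, $w/w(V)$ is a $(\theta,\gamma)$-deadlock relative to $S=L$ in the persistent model, or relative to $S=\varnothing$ in the removal model. Apply Lemma 3 with $r=(1-2\eta)K$. Since $\kappa\le(1+\eta)k$,

$$r(\theta-T\gamma)=\frac{(1-2\eta)(1-\eta)^2K}{\kappa}
\ge(1-5\eta)\frac Kk
\ge\frac{1-\varepsilon/2}{1-\varepsilon}\ln T
\ge\left(1+\frac\varepsilon2\right)\ln T.$$

Every $T$-query policy therefore succeeds on $S\cup Z$ with probability at most $2T^{-\varepsilon/2}$.

On the other hand, $K\ge\ln T$, and $|S|\le k\le\eta K$ for large $T$. The mean and variance of $|Z|$ are at most $r$. Chebyshev's inequality gives

$$\Pr(|S\cup Z|>K)\le\frac r{\eta^2K^2}\le\frac1{\eta^2\ln T}.$$

The benchmark thus succeeds with probability at least $\frac23\big(1-1/(\eta^2\ln T)\big)$. The two bounds contradict each other for $T\ge T_0(\varepsilon)$, proving the claim.

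By Eq. 2, phase $\kappa$ costs $O(\kappa T\ell/\eta^2)$. The phase parameters sum to $O(k/\eta)$, which gives the theorem. □

**Proof of Corollary 4.** Lemma 2 is unchanged, because active weights are at least one and the initial total is at most $Rn\le e^\ell$. Consider the shortest prefix of share greater than $\theta$. Either its last item or the preceding prefix has share at least $\theta/2$, and that pool is eligible. Eq. 2 with $\gamma=\theta/2$ bounds each phase by $O(\kappa\ell)$. Sum over phases with $k=\max\{1,|A|\}$. □

## B Hardness Proofs

A *projection game* consists of a bipartite multigraph with edges $e=(x_e,y_e)\in E$, an alphabet $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma$. A labeling $\sigma$ satisfies $e$ if $\pi_e(\sigma(x_e))=\sigma(y_e)$. The *value* of the game is the largest fraction of edges satisfied by a labeling. We use two published results.

- **Low-error projection games** (Dinur & Steurer, 2014, Corollary 1.4, building on Moshkovitz & Raz, 2010). For large $z$, a 3-CNF formula padded to size $z$ can be mapped in polynomial time to a projection game with polynomial-size graph and alphabet. Its value is $1$ if the formula is satisfiable and at most $(\ln z)^{-3}$ otherwise.
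- **Unique solutions** (Valiant & Vazirani, 1986). If a randomized polynomial-time algorithm finds, with probability at least $2/3$, the solution of every uniquely satisfiable 3-CNF formula, then $\mathrm{NP}=\mathrm{RP}$.

**Full proof of Lemma 5.** Choose $k\ge z$, polynomial in $z$, that bounds the edge count and alphabet size of all these games. Repeat edges as evenly as possible so that $|E|=k$. The value for an unsatisfiable formula is then at most $\nu=2(\ln z)^{-3}$. Let $U=E\times\Sigma$, padded to size $k^2$ with items that belong to no gate.

Put $D=\lceil1/\eta\rceil+1$ and sample as follows.

1. Choose a right vertex $y$ with probability proportional to its degree.
2. Independently for each $i\in[D]$, choose a uniform edge $e_i$ at $y$, and then a uniform edge $g_i$ at the left vertex $x_{e_i}$.
3. Choose a uniform function $f:\Sigma\to[D]$, and set

$$G=\{(g_i,a):i\in[D],\ a\in\Sigma,\ f(\pi_{e_i}(a))=i\}.$$

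Each $e_i$ and each $g_i$ is uniform on $E$.

*Satisfiable case.* Let $\sigma$ satisfy every edge, and put $H=\{(g,\sigma(x_g)):g\in E\}$. For $i=f(\sigma(y))$, the item $(g_i,\sigma(x_{g_i}))$ lies in $G\cap H$.

*Unsatisfiable case, small sets.* Write $s=|S|/k$. Each item lies in $G$ with probability at most $D\cdot\frac1k\cdot\frac1D=\frac1k$. If $s\le\eta$, then

$$\Pr(G\cap S=\varnothing)\ge1-s\ge e^{-s/(1-\eta)}\ge e^{-(1+4\eta)s}.$$

*Unsatisfiable case, larger sets.* Let $\eta<s\le t$. Define the lists $S_g=\{a:(g,a)\in S\}$ and their projections $\Pi_i=\pi_{e_i}(S_{g_i})$. A *collision* is an intersection between $\Pi_i$ and $\Pi_j$ for some $i\ne j$. We first show that collisions have probability at most $\eta^2$.

Set $h=2Dt/\eta^2$. By Markov's inequality, some list $S_{g_i}$ has more than $h$ labels with probability at most $\eta^2/2$.

Fix $i\ne j$, and let $\alpha$ be the probability that $\Pi_i\cap\Pi_j\ne\varnothing$ while both lists have size at most $h$. Construct a random labeling, independently across vertices:

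- A left vertex picks a uniform incident edge $g$ and takes a uniform label from $S_g$.
- A right vertex picks a uniform incident edge $e'$, a uniform edge $g'$ at $x_{e'}$, and a uniform $a'\in S_{g'}$. It takes the label $\pi_{e'}(a')$.

Use any label when a list is empty. For a uniform edge $e$, the tuple $(e,g,e',g')$ has the same distribution as $(e_i,g_i,e_j,g_j)$. The labeling thus satisfies $e$ with probability at least $\alpha/h^2$, so $\alpha\le h^2\nu$. Since $h=O(\ln z)$, the total collision probability is at most $\eta^2/2+D^2h^2\nu\le\eta^2$ for large $z$.

Let $X=\sum_i|S_{g_i}|$, so $\mathbb EX\le Ds$. The gate misses $S$ exactly when $f(a)\ne i$ for all $i$ and all $a\in\Pi_i$. Without a collision, this has conditional probability at least $(1-1/D)^X$. Also $(1-1/D)^D\ge e^{-(1+\eta)}$.

Let $p\ge1-\eta^2$ be the probability of no collision. Conditionally on that event, $X$ has mean at most $Ds/p$. Jensen's inequality gives

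$$\Pr(G\cap S=\varnothing)\ge p\,e^{-(1+\eta)s/p}
\ge(1-\eta^2)e^{-s/(1-\eta)}
\ge e^{-2\eta^2-(1+2\eta)s}.$$

Because $s>\eta$, Eq. 4 follows. □

**Full proof of Theorem 1(b).** Suppose the stated policy exists. Apply Lemma 5 with $\eta=\varepsilon/5$ and large $z$, and set

$$K=tk,\qquad T=\lfloor e^{(1+5\eta)t}\rfloor,\qquad N=2\lceil T^{2/\delta}\rceil,\qquad n=Nk^2,$$

$$J=\left\lceil e^{(1+4\eta)t}\big(K\ln(n+1)+3\big)\right\rceil.$$

All these numbers are polynomial in $z$, and $T\to\infty$ with $z$. They satisfy $K\le n$, $T\le n^\delta$ and $k=K/t\le(1+\varepsilon)K/\ln T$.

*The family.* Let $\varphi_1,\dots,\varphi_N$ be formulas of size at most $z$, of which only $\varphi_{b^\star}$ is satisfiable. Let $V$ be the disjoint union of their item sets $U_1,\dots,U_N$, in any fixed order. Draw $G_1,\dots,G_J$ independently, each as the union of one independent gate from every block.

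The family consists of the singletons, $V$, and all pools

$$(G_j\setminus U_b)\cup I, \tag{5}$$

where $j\in[J]$, $b\in[N]$, and $I$ is a possibly empty interval of $V$. It has polynomial size and is constructed without knowing $b^\star$.

*The family is searchable.* Fix $A$ with $|A|\le K$. Independence across blocks and Eq. 4 give

$$\Pr\big((G_j\setminus U_{b^\star})\cap A=\varnothing\big)
\ge\prod_{b\ne b^\star}e^{-(1+4\eta)|A\cap U_b|/k}
\ge e^{-(1+4\eta)t}.$$

There are at most $(n+1)^K$ such sets $A$. By the choice of $J$, with probability at least $1-e^{-3}>0.95$, every one of them is avoided by some $G_j\setminus U_{b^\star}$.

On this event, a policy knowing $b^\star$ queries these $J$ pools until one is negative. The corresponding pools in Eq. 5 then act as interval tests. The policy tests the suffix after the last localized target, bisects it to find its first target, and queries that singleton. It repeats until the suffix is negative or empty.

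In either model, the cost is at most $J+K(\lceil\log_2n\rceil+2)+1$. This is at most $T$ for large $z$, because $e^{\eta t}\ge k^2$ and $K\ln(n+1)=O(k\ln^2k)$. The family is therefore $(K,T)$-searchable.

*The policy lists the satisfiable formula.* Simulate the assumed policy, within its polynomial time bound, for at most $n^{1-\delta}$ queries. Answer negatively to singletons and positively to all other pools. Say that a singleton *names* the block containing its item. The pool $V$ names nothing. Every other pool names the index $b$ in one fixed representation of the form in Eq. 5.

Compare this simulation with the true run on the set $H\subseteq U_{b^\star}$ from Lemma 5. Until $b^\star$ is named, no target is localized and every simulated answer is correct. Indeed, singletons outside $U_{b^\star}$ are negative, while $V$ and the pools in Eq. 5 with $b\ne b^\star$ contain a gate from $U_{b^\star}$ and hence meet $H$.

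Localizing a target names $b^\star$. The simulation thus names it with probability at least $0.95\cdot\frac23>\frac12$. Repeat the construction and simulation independently $z$ times. The list of named indices contains $b^\star$ except with probability $2^{-z}$. Its size is at most

$$zn^{1-\delta}\le zk^2N^{1-\delta}\le N/2,$$

since $N^\delta\ge T^2\ge2zk^2$.

*Pruning.* Let $\varphi$ be a uniquely satisfiable formula of size at most $z$. Maintain at most $N/2$ assignment prefixes of a common length, starting with the empty prefix. Extend each by both values of the next variable, and pad the resulting restricted formulas to $N$ with unsatisfiable formulas.

As long as the correct prefix has survived, exactly one of these formulas is satisfiable. Apply the listing procedure and keep the listed prefixes. After at most $z$ steps, the solution remains with probability at least $1-z2^{-z}$, and it can be found by checking the list. Hence $\mathrm{NP}=\mathrm{RP}$. □

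## C Unlocking Proofs

**Full proof of Theorem 6.**

*A covering property.* Let $|S|\le K-1$ and let $X\subseteq V\setminus S$ be nonempty. We claim that some pool disjoint from $S$ contains at least $2|X|/(3T)$ items of $X$.

Run the benchmark on target set $S$, and let $U$ be the union of its negative pools. If $v\in X\setminus U$, the run on $S\cup\{v\}$ with the same random choices has the same transcript and never localizes $v$. Hence $\Pr(v\in U)\ge2/3$. In some run, at most $T$ negative pools cover two thirds of $X$, which proves the claim.

For positive weights $y$ on $V$, call $Q$ *light* if $y(Q)\le y(V)/(4k)$. Draw $\lceil4k\ln m\rceil\le K-1$ items independently in proportion to $y$. Each non-light pool is missed with probability less than $1/m$, so some outcome $S$ meets them all. Since $|S|\le T$, the claim shows that for every $X\subseteq V$ with $|X|>T$,

$$\max_{Q\text{ light}}|Q\cap X|\ge\frac{2(|X|-T)}{3T}. \tag{6}$$

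*Constructing a round.* Consider a trial length $b\ge4k\ln n$ with $|C|\ge6b$. Put $d=\lceil|C|/(6b)\rceil\le|C|/(3b)$. Start with $y=1$ on $V$ and no marked items. Repeat the following $b$ times:

1. Choose a light pool containing the most unmarked active items. The trial fails if no light pool contains $d$ of them.
2. Mark $d$ of those items, and double $y$ on the entire pool.

No queries are made during a trial. At least $2|C|/3$ active items stay unmarked. If $b=T$ and $|C|\ge6T$, Eq. 6 always supplies a pool with at least $|C|/(3T)\ge d$ unmarked items, so the trial succeeds.

Use the least integer $b\ge4k\ln n$ for which either $|C|<6b$ or the trial succeeds. Since $T\ge K\ge4k\ln n$, we have $b\le T$. In the first case, query all active singletons and finish. In the second, query the $b$ chosen pools simultaneously.

*Progress.* If an item belongs to $a$ of the chosen pools, counted with multiplicity, then

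$$2^a\le n\left(1+\frac1{4k}\right)^b\le e^{b/(2k)}.$$

Thus $a\le b/(2k\ln2)<3b/(4k)$. At least $b/4$ of the pools avoid all targets. Their marked sets are disjoint, so the round clears at least $bd/4\ge|C|/24$ items. After $O(\log n)$ rounds the search is complete. □

**Full proof of Theorem 7.** Partition $V$ into ordered blocks $B_1,\dots,B_k$ of size $M$. Set

$$q=\lfloor n^c\rfloor,\qquad\beta=\frac1{10qk},\qquad
\Lambda=\left\lceil\frac{nq+\ln k+3}\beta\right\rceil,\qquad
\tau=\lceil\log_2\Lambda\rceil+8.$$

A *key* is a tuple $I\in[k]^\tau$, and $B_I$ is the union of the blocks it lists. Giving key $I$ to block $j$ adds the pools $B_I\cup F$ for all nonempty prefixes $F$ of $B_j$.

Let $\mathcal Q_0$ consist of the singletons, $V$, and the pools obtained by giving each block $\Lambda$ independent uniform keys. Obtain $\mathcal Q_1$ by also giving one independent uniform key $I^\star$ to every block. Both families have $n^{O(c)}$ pools. Independently, place one uniform target in each block.

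*The family $\mathcal Q_1$ is searchable.* For any set of at most $M$ targets, first query every singleton in $B_{I^\star}$. This removes all targets there. The pools $B_{I^\star}\cup F$ then act as prefix tests on each remaining block. Repeated bisection finishes within

$$\tau M+k+M(\lceil\log_2M\rceil+2)=O(cM\log n)$$

queries.

*The common key stays hidden.* Fix the targets and the policy's random choices. Each submitted function is determined by the pools returned earlier, so at most $2^{nq}$ functions can occur.

For such a function and a block $j$, rank all keys by the best pool they would provide for $j$, using the oracle's order to break score ties. Say that a key *wins* if its best pool is strictly preferred to the best pools of all $\Lambda$ sampled keys of $j$. If more than a $\beta$ fraction of keys win, every sampled key missed the top $\lceil\beta k^\tau\rceil$ positions of a fixed ranking. This has probability at most $e^{-\beta\Lambda}$.

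A union bound shows that, except with probability $2^{nq}ke^{-\beta\Lambda}<0.05$, the winning fraction is at most $\beta$ for every possible function and block.

The run on $\mathcal Q_0$ is independent of $I^\star$. The run on $\mathcal Q_1$ can depart from it only if $I^\star$ wins for one of its at most $q$ functions and some block. The two runs therefore differ with probability at most $0.05+qk\beta=0.15$.

*Many blocks must be searched while locked.* Consider the run on $\mathcal Q_0$. Call a block *locked* if each of its keys lists a block whose target has not been removed.

Fix a set $X$ of $\lfloor k/2\rfloor$ block indices. Independently for each $j\in X$, the probability that $j$ has a key listing only members of $X$ is at most $\Lambda2^{-\tau}\le2^{-8}$. The probability that some $X$ has at least $k/4$ such members is at most

$$2^k\cdot2^{k/2}\cdot2^{-2k}\le1/32.$$

Outside this event, take $X$ to be the blocks of the first $\lfloor k/2\rfloor$ localized targets. A successful run must then localize at least $\lfloor k/2\rfloor-k/4\ge k/5$ targets while their blocks are locked.

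*Locked search is slow.* Suppose block $j$ is locked and its target has not been localized. It was also locked at all earlier times, so the pools provided by its keys were positive regardless of its target's position. Every other non-singleton pool contains all or none of $B_j$. Conditionally on the keys and the history, the target is therefore uniform among the items of $B_j$ not yet queried singly.

A singleton query to this block succeeds with probability at most $2/M$ if fewer than $M/2$ of its items have been queried singly. In $T'$ queries, at most $2T'/M$ blocks receive $M/2$ or more singleton queries. The expected number of localizations in locked blocks is thus at most $4T'/M$.

For $T'\le n/200$, this expectation is at most $k/50$. By Markov's inequality, the number reaches $k/5$ with probability at most $0.1$.

The probability of success on $\mathcal Q_1$ within $n/200$ queries is consequently at most $0.15+1/32+0.1<1/3$. Averaging over the keys and targets gives one fixed family and target set with this property. □

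## D Scope and Extensions

**Benchmark.** The guarantees compare search for $k$ targets with the worst-case optimum for $K>k$ targets. They do not assert near-optimality for each prior. The pool list is fixed, and localization acts only by removing targets from responses.

**Approximate selection.** Suppose Algorithm 1 selects an eligible pool whose weight is at least $1/\alpha$ of the largest eligible weight. The deadlock argument then bounds each share below by $\eta\theta/(\alpha T)$, so the bound in Theorem 1(a) grows by at most a factor $\alpha$. That query bound does not involve $m$. It therefore also holds for exponentially large families equipped with such a selection routine.

**Oracle restriction.** Theorem 1(b) covers all polynomial-time policies with full access to the list, assuming $\mathrm{NP}\ne\mathrm{RP}$. Theorem 7 is unconditional, but covers only acquisition policies. We do not prove its lower bound for policies that read the whole list.
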